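\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\LL}{\mathbf{L}}
\newcommand{\Luk}{\text{\textbf{\upshape\L}}}
\newcommand{\Gog}{\mathbf{\Pi}}
\newcommand{\cl}{\boldsymbol{c}_T}
\newcommand{\dg}[2]{{}^{#1\!}/#2}

\begin{document}

\title{Finite bases of fuzzy attribute implications\\ over the real unit interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We determine the left-continuous t-norms for which every finite data table
  with entries in the real unit interval has a finite base of fuzzy attribute
  implications, interpreted without hedges. The answer consists of three
  elementary conditions on powers of truth degrees. If one of them fails, a table
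  with at most two rows and three attributes has no finite base. If they hold,
  the base can be chosen so that every implication true in the table has a finite
  proof. Up to isomorphism, the only continuous t-norms which qualify are the
  \L ukasiewicz and product t-norms, but there are continuum many discontinuous
  ones. We also settle the converse question: every finite theory is a base of
  some finite table if and only if the t-norm is isomorphic to the \L ukasiewicz
  t-norm.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is about if-then rules between graded attributes and about the two
ways in which a collection of such rules is usually given. One can write down a
theory, i.e., a set of rules from which the others follow. Or one can give a data
table, whose rows assign truth degrees to attributes, and take the rules which
hold in every row. A theory which entails exactly the rules true in a table is
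called a base of the table. With finitely many attributes and finitely many truth
degrees there are only finitely many rules, so every table has a finite base and
every theory is a base of a finite table. We ask when these two statements remain
true for degrees in the real unit interval.

The answer depends on the logical operations. Take a table with one row and one
attribute $p$, recording that a house is expensive to degree $0.5$. With the
\L ukasiewicz operations, the single rule ``$p$ is true at least to degree
$0.5$'' is a base. With the G\"odel operations, the table also satisfies
\begin{quote}
  if $p$ is true at least to degree $a$, then $p$ is true to degree $1$
\end{quote}
for every $a>0.5$. Any finitely many rules true in the table continue to hold
when $0.5$ is increased slightly, while some rule of this form does not. So even
this table has no finite base.

Bases of graded rules go back to Pollandt~\cite{Po} and were developed by
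Belohlavek and Vychodil~\cite{BeVy}, following the classical construction of
Guigues and Duquenne~\cite{GuDu}. The procedures for computing and minimizing
them, including recent ones, assume a finite scale of
degrees~\cite{BeVy,Ko,Vy:min,Vy:wit}; Distel~\cite{Di} obtains bases in a
restricted variant of the framework. Vychodil's rational fuzzy attribute logic
(RFAL)~\cite{Vy:rfal} carries the deductive side of the subject over to the unit
interval. Its rules are finitary, and it is complete in Pavelka style when the
operations preserve rational numbers and the residuum is continuous in the second
argument. For the \L ukasiewicz and product operations, entailment from finite
theories is decidable. Under the continuity assumption, \cite{Vy:rfal} also
axiomatizes every finitary closure operator, but by an infinite theory. This
leaves the question of when finite theories suffice for finite data.

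We answer the question for all left-continuous t-norms. As in~\cite{Vy:rfal}, the
rules are interpreted without hedges. Theorem~\ref{th:main} says that all finite
tables with real entries have finite bases if and only if three conditions on
powers of degrees hold, and that it is enough to test tables with at most two rows
and three attributes. Among continuous t-norms, the conditions select the
\L ukasiewicz and product t-norms up to isomorphism. They are also met by
continuum many non-isomorphic discontinuous t-norms, and they neither imply nor
follow from the continuity assumption of RFAL. When they hold and the operations
preserve rational numbers, every rational table is axiomatized by a finite theory
of RFAL (Theorem~\ref{th:rational}).

A table which satisfies exactly the consequences of a given theory is known in
database theory as an Armstrong relation~\cite{Arm,BDFS}.
Theorem~\ref{th:armstrong} says that all finite theories have finite tables of
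this kind only for the \L ukasiewicz t-norm, up to isomorphism. Thus the
structure which Pavelka~\cite{Pav} singled out for full propositional logic is
also the only one on the unit interval for which finite tables and finite
theories have the same expressive power.

The closest earlier results are in tropical convexity. For the \L ukasiewicz
t-norm, and for the product t-norm when zero entries are excluded, a change of
coordinates turns the models of a rule into an intersection of tropical
half-spaces and the rows of a table into generators of a tropical polytope. In
these cases the existence of finite bases is essentially one half of the tropical
Minkowski--Weyl theorem, see~\cite{AlKa,GaKa}. The other half corresponds to the
existence of Armstrong tables for the \L ukasiewicz t-norm, which we prove by the
elimination method of Butkovi\v{c} and Heged\"us~\cite{BuHe}. Our contribution is
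to find exactly which left-continuous t-norms satisfy each half. The proofs do not
rely on a structural description of left-continuous t-norms.

Section~\ref{sec:prelim} recalls the structures of degrees, the formulas, and the
tables. Section~\ref{sec:results} states the results and gives examples.
Section~\ref{sec:details} contains the proofs concerning finite bases, and
Section~\ref{sec:armstrong} treats Armstrong tables.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\LL=\langle[0,1],\wedge,\vee,\otimes,\rightarrow,0,1\rangle$ is the
residuated lattice of a left-continuous t-norm~\cite{KMP}. Thus $\otimes$ is
commutative and associative, has unit $1$, and distributes over arbitrary suprema,
and $a\otimes b\le c$ iff $a\le b\rightarrow c$. We write $a^n$ for the $n$-th
power with respect to $\otimes$. We often use the laws
\begin{gather}
  (a\otimes b)\rightarrow c=a\rightarrow(b\rightarrow c),\\
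  \textstyle a\rightarrow\bigwedge_i b_i=\bigwedge_i(a\rightarrow b_i),\qquad
  \bigl(\bigvee_i a_i\bigr)\rightarrow b=\bigwedge_i(a_i\rightarrow b),
\end{gather}
and the following consequence of left-continuity:
\begin{align}
  \text{if } a<b,\text{ then } a<f\otimes b
  \text{ for all } f \text{ sufficiently close to } 1.
  \label{eqn:lc}
\end{align}
The standard \L ukasiewicz algebra $\Luk$ has $a\otimes b=\max\{0,a+b-1\}$ and
$a\rightarrow b=\min\{1,1-a+b\}$. The standard product algebra $\Gog$ has
$a\otimes b=ab$. If $\otimes$ is continuous and has no idempotent in $(0,1)$, then
$\LL$ is isomorphic to $\Luk$ or to $\Gog$, see~\cite{KMP}. The completeness
theorem of~\cite{Vy:rfal} assumes that
\begin{align}
  \textstyle a\rightarrow\bigvee_i b_i=\bigvee_i(a\rightarrow b_i)
  \label{eqn:cont}
\end{align}
for all non-empty families, and that $\LL$ is \emph{rationally closed}, i.e.,
$\otimes$ and $\rightarrow$ take rational arguments to rational values. We make
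these assumptions only where we say so.

Let $Y$ be a finite non-empty set of attributes. An \emph{$\LL$-set}, or an
\emph{evaluation}, is a map $Y\to[0,1]$; for small $Y$ we write it as a tuple.
Inclusion, unions, intersections, multiples $c\otimes A$, and shifts
$c\rightarrow A$ are defined componentwise. The $\LL$-set $\{\dg{a}{p}\}$ has
value $a$ at $p$ and $0$ elsewhere, and $\emptyset$ is identically $0$. We put
$S(A,B)=\bigwedge_{p\in Y}(A(p)\rightarrow B(p))$.

A \emph{fuzzy attribute implication}, or a \emph{formula}, is an expression
$A\Rightarrow B$ with $\LL$-sets $A,B$. Unless stated otherwise, the degrees in
formulas are arbitrary reals in $[0,1]$. The truth degree of $A\Rightarrow B$ in
an evaluation $e$ is $||A\Rightarrow B||_e=S(A,e)\rightarrow S(B,e)$, and the
formula is \emph{true} in $e$ if this degree is $1$. It fails to be true exactly
when there is $c$ such that
\begin{align}
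  c\otimes A\subseteq e \quad\text{and}\quad c\otimes B\nsubseteq e,
\end{align}
in which case we say that $e$ \emph{violates} the formula \emph{at} $c$. A
\emph{theory} $\Sigma$ is a set of formulas, and its \emph{models} are the
evaluations in which all of them are true. The models are closed under
intersections and shifts.

We use the calculus of~\cite{BeVy,Vy:rfal}, with axioms $A\cup B\Rightarrow B$
and rules
\begin{enumerate}
\item[(Cut)] from $A\Rightarrow B$ and $B\cup C\Rightarrow D$ infer
  $A\cup C\Rightarrow D$,
\item[(Mul)] from $A\Rightarrow B$ infer $c\otimes A\Rightarrow c\otimes B$.
\end{enumerate}
Proofs are finite, and $\Sigma\vdash A\Rightarrow B$ denotes provability. The
calculus is sound. It allows us to enlarge antecedents, shrink consequents, chain
formulas, and pass from $A\Rightarrow B$ and $A\Rightarrow C$ to
$A\Rightarrow B\cup C$, see~\cite{BeVy}. RFAL is the same calculus with all
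degrees rational. Its degree of provability $|A\Rightarrow B|_\Sigma$ is the
supremum of the rational $c$ for which $A\Rightarrow c\otimes B$ is provable from
$\Sigma$ in RFAL.

A \emph{table} $T$ is a finite non-empty set of evaluations, called its
\emph{rows}. We put
$||A\Rightarrow B||_T=\bigwedge_{t\in T}||A\Rightarrow B||_t$. The
\emph{intents} of $T$ are the evaluations $\bigcap_{t\in T}(c_t\rightarrow t)$
with $c_t\in[0,1]$. They are closed under intersections and shifts, and the least
intent containing $A$ is
\begin{align}
  \textstyle\cl(A)=\bigcap_{t\in T}\bigl(S(A,t)\rightarrow t\bigr).
\end{align}
We have $||A\Rightarrow B||_T=S(B,\cl(A))$. In particular, $A\Rightarrow B$ is
true in $T$, i.e., in all its rows, iff $B\subseteq\cl(A)$.

A theory $\Sigma$ is a \emph{base} of $T$ if its models are exactly the intents
of $T$. Equivalently, $\Sigma$ entails each formula to the degree to which the
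formula is true in $T$, see~\cite{BeVy}. We then also call $T$ an
\emph{Armstrong table} of $\Sigma$. We do not require bases to be non-redundant,
since redundant formulas can be deleted from a finite base one at a time.

\section{Finite bases and finite tables}\label{sec:results}
In this section we state the results. We say that $\LL$ has the \emph{finite base
property} if every table, over any finite set of attributes and with arbitrary
entries in $[0,1]$, has a finite base.

The characterization uses two kinds of degrees. A degree $m$ is
\emph{$f$-rigid} if $f\rightarrow m=m$, that is, if $f\otimes x>m$ for all $x>m$.
It is \emph{rigid} if $m<1$ and $m$ is $f$-rigid for some $f<1$. A degree $m$ is a
\emph{geometric limit} if there are $b$ and $h$ such that
\begin{align}
  \textstyle m=\bigwedge_{n}\,b\otimes h^n
  \quad\text{and}\quad b\otimes h^n>m \text{ for all } n.
  \label{eqn:geom}
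\end{align}
We consider the following conditions on $\LL$.
\begin{enumerate}
\item[(F1)] There is $g<1$ such that every $f<1$ has a power $f^n\le g$.
\item[(F2)] For all $f$ and $m$, the sequence $f^n\rightarrow m$ is eventually
  constant.
\item[(F3)] Every rigid degree is a geometric limit.
\end{enumerate}
Both $\Luk$ and $\Gog$ satisfy them. Conditions (F1) and (F2) are immediate in
these algebras. There is no rigid degree in $\Luk$, and the only one in $\Gog$ is
$0=\bigwedge_n 2^{-n}$.

\begin{theorem}[finite bases]\label{th:main}
  For every left-continuous t-norm, the following are equivalent:
  \begin{enumerate}
  \item[\rm(i)] $\LL$ has the finite base property;
  \item[\rm(ii)] every table with at most two rows and at most three attributes
    has a finite base;
  \item[\rm(iii)] $\LL$ satisfies {\rm(F1)}, {\rm(F2)}, and {\rm(F3)};
  \item[\rm(iv)] for every table $T$ there is a finite theory which proves exactly
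    the formulas true in $T$.
  \end{enumerate}
\end{theorem}

For the familiar classes of t-norms, the criterion takes a simpler form. A
\emph{one-cell table} is a table with one row and one attribute.

\begin{corollary}\label{co:classes}
  Let $\LL$ be given by a left-continuous t-norm.
  \begin{enumerate}
  \item[\rm(a)] If $\otimes$ has an idempotent in $(0,1)$, the finite base
    property fails.
  \item[\rm(b)] If $\otimes$ is continuous, the property holds iff $\LL$ is
    isomorphic to $\Luk$ or $\Gog$.
  \item[\rm(c)] If the negation $a\mapsto a\rightarrow0$ is involutive, the
    property holds iff $\LL$ is isomorphic to $\Luk$.
  \item[\rm(d)] If $\LL$ satisfies~\eqref{eqn:cont}, then it satisfies {\rm(F2)},
    and the property holds iff all one-cell tables have finite bases.
  \end{enumerate}
\end{corollary}

The base which we construct has two further properties.

\begin{theorem}\label{th:rational}
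  Let $\LL$ satisfy {\rm(F1)--(F3)}, and let $T$ be a table with $k$ rows and $n$
  attributes. The theory $\Sigma$ in Theorem~\ref{th:main}\,{\rm(iv)} can be
  chosen so that the following hold.
  \begin{enumerate}
  \item[\rm(a)] If $\LL$ is rationally closed and $T$ is rational, then $\Sigma$
    is rational and RFAL derives from it exactly the rational formulas true in
    $T$. In particular, $|A\Rightarrow B|_\Sigma=||A\Rightarrow B||_T$ for all
    rational $A$ and $B$.
  \item[\rm(b)] If $\LL$ is $\Luk$ or $\Gog$, then
    $|\Sigma|\le 2n+(kn+1)^{5\min\{k,n\}}$, whatever the entries of $T$ are.
  \end{enumerate}
\end{theorem}

Part (a) does not assume~\eqref{eqn:cont}. The passage in the opposite direction,
from theories to tables, is much more restrictive.

\begin{theorem}[Armstrong tables]\label{th:armstrong}
  For every left-continuous t-norm, the following are equivalent:
  \begin{enumerate}
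  \item[\rm(i)] every finite theory has an Armstrong table;
  \item[\rm(ii)] every theory with at most two formulas, over at most two
    attributes, has an Armstrong table;
  \item[\rm(iii)] $\LL$ is isomorphic to $\Luk$.
  \end{enumerate}
\end{theorem}

\begin{remark}\label{re:examples}
  The following examples show that none of (F1)--(F3) follows from the other two,
  and that the finite base property is independent of~\eqref{eqn:cont}. We define
  t-norms on chains which are order-isomorphic to $[0,1]$. Note first
  that~\eqref{eqn:cont} holds whenever multiplication by each $a>0$ is strictly
  increasing. Indeed, if $a>0$ and $c<c'$ both lie strictly between the two sides
  of~\eqref{eqn:cont}, then $a\otimes c'\le\bigvee_i b_i\le a\otimes c$.

  (a) Let $K\ne\{0\}$ be a well-ordered additive submonoid of $[0,\infty)$. Order
  $K\times[0,\infty)$ lexicographically, add componentwise, and adjoin an
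  absorbing last element $\infty$. Since $K$ is countable and well-ordered, this
  chain is order-isomorphic to $[0,1]$ and addition preserves its infima.
  Reversing the order gives a left-continuous t-norm. It
  satisfies~\eqref{eqn:cont}, hence (F2), and it satisfies (F1) with
  $g=\langle0,1\rangle$. Its rigid degrees are $\infty$ and the pairs
  $\langle r,0\rangle$ with $r>0$. The element $\infty$ is a geometric limit. A
  progression $b+nh$ which stays before $\langle r,0\rangle$ has a constant first
  coordinate. Hence $\langle r,0\rangle$ is a geometric limit iff $r$ has an
  immediate predecessor in $K$. So the finite base property holds iff $K$ has
  order type $\omega$.

  The case $K=\mathbb{N}$ is the discontinuous t-norm of H\'ajek~\cite{Haj}. The
  monoids $\mathbb{N}+\xi\mathbb{N}$ with $1<\xi<2$ give continuum many
  non-isomorphic t-norms with the property. Indeed, an isomorphism preserves rigid
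  degrees and so induces an isomorphism of the ordered monoids $K$; this map fixes
  the least positive element $1$ and is therefore the identity. In contrast, the
  monoid generated by the numbers $2-\frac1n$ gives a t-norm for which only (F3)
  fails.

  (b) Do the same with the lexicographically ordered monoid $\mathbb{N}^\omega$
  in place of $K\times[0,\infty)$; t-norms of this kind appear in~\cite{BuKu}.
  Again \eqref{eqn:cont} and (F2) hold. Let $\epsilon_j$ be the $j$-th unit
  sequence. The rigid degrees are $\infty$, which is the limit of $n\epsilon_1$,
  and the non-zero sequences $m$ of finite support. If $j$ is the last non-zero
  position of $m$, then $m$ is the limit of $m-\epsilon_j+n\epsilon_{j+1}$. So
  (F3) holds. Condition (F1) fails because no multiple of $\epsilon_{j+1}$ reaches
  $\epsilon_j$.

  (c) Jenei's rotation of the product t-norm~\cite{Je} satisfies (F1). Its only
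  rigid degree is $\frac12$, the limit of the powers of any $f\in(\frac12,1)$, so
  (F3) holds. For such $f$ the sequence $f^n\rightarrow0$ is strictly increasing,
  so (F2) fails.

  (d) Form a chain from $0$, an ascending sequence of copies of $(0,1]$, a point
  $z$, and a last copy $F$ of $(0,1]$. Let $F$ act on every copy by ordinary
  multiplication and fix $0$ and $z$. Let $x\otimes y=0$ for $x,y\le z$. This is a
  left-continuous t-norm which satisfies (F1) and (F2). Its rigid degrees are the
  infima of the copies, so (F3) holds as well. However, $z\rightarrow x=z$ for all
  $x<z$, so~\eqref{eqn:cont} fails.
\end{remark}

\section{Proofs and Notes}\label{sec:details}
We first collect some facts about rigid degrees. Then we derive (F1)--(F3) from
the existence of finite bases for small tables. Finally, we construct a base of an
arbitrary table from (F1)--(F3).

The intents of the one-cell table with entry $m$ form the set
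\begin{align}
  N_m=\{c\rightarrow m;\ c\in[0,1]\}.
\end{align}
It is closed under infima and shifts, and its least element is $m$. When $m$ is
fixed, we write $\neg a$ for $a\rightarrow m$. Then $\neg\neg a$ is the least
element of $N_m$ which is at least $a$, we have $\neg\neg\neg a=\neg a$, and
$\neg$ restricts to an order-reversing involution of $N_m$. Moreover,
\begin{align}
  a\rightarrow u=\neg u\rightarrow\neg a
  \qquad\text{for } a\in[0,1] \text{ and } u\in N_m.
  \label{eqn:contra}
\end{align}
If $m$ is $f$-rigid, then so is every element of $N_m$, and $m$ is $h$-rigid
whenever $h\ge f^n$ for some $n$. An infimum of $f$-rigid degrees is $f$-rigid. If
the sequence $f^n\rightarrow m$ is eventually constant, its final value is
$f$-rigid.

\begin{lemma}\label{le:geom}
  Every geometric limit $m$ is rigid, and~\eqref{eqn:geom} holds for some rational
  $h$ and some rational $b$ arbitrarily close to $m$. In particular, there are at
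  most countably many geometric limits.
\end{lemma}
\begin{proof}
  The sequence in~\eqref{eqn:geom} is strictly decreasing, since two equal
  consecutive terms would make it eventually constant. Hence $h^2<h<1$ and
  $b\otimes h<b$. If $x>m$, then $x\ge b\otimes h^n$ for some $n$, and so
  $h\otimes x>m$. Thus $m$ is $h$-rigid. We may replace $b$ by any later term of
  the sequence. After that, rational numbers $b'\in[b\otimes h,b]$ and
  $h'\in[h^2,h]$ satisfy
  $b\otimes h^{2n+1}\le b'\otimes (h')^n\le b\otimes h^n$.
\end{proof}

Both directions of Theorem~\ref{th:main} pass through an auxiliary condition.
\begin{enumerate}
\item[(K)] For every $m$, the infimum of a strictly decreasing sequence in $N_m$
  is not rigid.
\end{enumerate}

\begin{lemma}\label{le:K}
  The following hold.
  \begin{enumerate}
  \item[\rm(a)] {\rm(K)} implies {\rm(F2)}. It also implies that, for $f<1$, each
    $N_m$ has only finitely many $f$-rigid elements.
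  \item[\rm(b)] {\rm(F2)} and {\rm(F3)} together imply {\rm(K)}.
  \item[\rm(c)] Condition~\eqref{eqn:cont} implies {\rm(K)}.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) Let $f<1$. We claim that $N_m$ contains no sequence $u_1<u_2<\cdots$ with
  $f\rightarrow u_k\le u_{k+1}$ for all $k$. Otherwise the degrees $\neg u_k$
  decrease strictly to some $\mu$. By (K), $f\rightarrow\mu>\mu$, so
  $\neg u_k\le f\rightarrow\mu$ for some $k$. Using~\eqref{eqn:contra},
  \begin{align*}
    f\le\neg u_k\rightarrow\mu\le\neg u_k\rightarrow\neg u_{k+2}
    =u_{k+2}\rightarrow u_k.
  \end{align*}
  Hence $u_{k+2}\le f\rightarrow u_k\le u_{k+1}$, a contradiction.

  The sequence $u_n=f^n\rightarrow m$ satisfies $u_{n+1}=f\rightarrow u_n$. It is
  therefore strictly increasing or eventually constant, and the claim gives (F2).
  The claim also excludes a strictly increasing sequence of $f$-rigid elements of
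  $N_m$. A strictly decreasing one would have a rigid infimum, contrary to (K). So
  there are only finitely many such elements.

  (b) Suppose a strictly decreasing sequence in $N_m$ has a rigid infimum $\mu$.
  By (F3), $\mu$ is the limit of a strictly decreasing sequence $b\otimes h^n$. By
  (F2), $\neg(b\otimes h^n)=h^n\rightarrow\neg b$ is constant for $n\ge n_0$. Hence
  $\neg$ is constant on the interval $(\mu,b\otimes h^{n_0}]$. This interval
  contains infinitely many elements of $N_m$, and $\neg$ is injective on $N_m$, a
  contradiction.

  (c) Let $w_1>w_2>\cdots$ in $N_m$ have infimum $\mu$, and put
  $u=\bigvee_k\neg w_k$. Then $\neg u=\mu$. By~\eqref{eqn:contra}
  and~\eqref{eqn:cont},
  $\bigvee_k(w_k\rightarrow\mu)=\bigvee_k(u\rightarrow\neg w_k)=1$. So for each
  $f<1$ there is $k$ with $f\rightarrow\mu\ge w_k>\mu$.
\end{proof}

We now turn to the necessity of the conditions. The next two lemmas obtain (K)
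from two particular tables.

\begin{lemma}\label{le:onerow}
  Let $m<1$ be the infimum of $N_m\setminus\{m\}$. Then there is an idempotent
  $d>0$ such that $m$ is $c$-rigid iff $c\ge d$. If the table with the single
  row $\langle m,d\rangle$ has a finite base, then $d=1$, i.e., $m$ is not rigid.
\end{lemma}
\begin{proof}
  Put $d=\bigvee\{c;\ c\rightarrow m>m\}$. Then
  $d\rightarrow m=\bigwedge(N_m\setminus\{m\})=m$. Hence $d>0$, and $m$ is
  $c$-rigid iff $c\ge d$. Since $m$ is $d^2$-rigid, $d$ is idempotent.

  Suppose that $d<1$ and that $\Sigma$ is a finite base of the table, whose
  attributes we call $p,q$. Choose $u\in N_m$ with $u>m$ so close to $m$ that no
  antecedent $A$ in $\Sigma$ has $A(p)\in(m,u]$. Every $c$ with
  $c\rightarrow m=u$ satisfies $c<d$. Therefore $\langle u,1\rangle$ is an intent
  and $\langle u,d\rangle$ is not.

  So $\langle u,d\rangle$ violates some $A\Rightarrow B\in\Sigma$ at some $c$.
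  Since $\langle u,1\rangle$ is a model containing $c\otimes A$, we have
  $c\otimes B(p)\le u$, and thus $c\otimes B(q)>d$. In particular $c>d$, so $u$ is
  $c$-rigid and $A(p)\le c\rightarrow u=u$. By the choice of $u$ we get
  $A(p)\le m$. But then the row $\langle m,d\rangle$ itself violates
  $A\Rightarrow B$ at $c$, a contradiction.
\end{proof}

\begin{lemma}\label{le:tworows}
  If every table with at most two rows and at most three attributes has a finite
  base, then {\rm(K)} holds.
\end{lemma}
\begin{proof}
  Let $w_1>w_2>\cdots$ in $N_m$ have infimum $\mu$. The degrees $u_k=\neg w_k$
  increase strictly and are at most $\neg\mu$. Consider the table
  \begin{align*}
    \begin{array}{ccc}
      p&q&r\\ \hline
      m&1&m\\
      1&\mu&m
    \end{array}
  \end{align*}
  Its intents are the triples
  $\langle\neg c,\ c'\rightarrow\mu,\ \neg c\wedge\neg c'\rangle$. The second
  component is $1$ exactly when $c'\le\mu$, and then $\neg c'\ge\neg\mu$. It
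  follows that $\langle u_{k+1},1,u_{k+1}\rangle$ is an intent and
  $e_k=\langle u_{k+1},1,u_k\rangle$ is not.

  The table has a finite base, so one formula $A\Rightarrow B$ true in it is
  violated by $e_k$, at some $c_k$, for infinitely many $k$. Below, $k$ ranges
  over these indices. Put $b=B(r)$. The formula is true in
  $\langle u_{k+1},1,u_{k+1}\rangle$, so the violation occurs in the attribute $r$
  and
  \begin{align}
    c_k\otimes A(r)\le u_k<c_k\otimes b\le u_{k+1}.
    \label{eqn:viol}
  \end{align}
  We show that $\neg b=\mu$. Since $b>u_k$, we have $\neg b\le w_k$ for all our
  $k$, and so $\neg b\le\mu$. Truth of the formula in the second row gives
  \begin{align*}
    (A(q)\rightarrow\mu)\wedge\neg A(r)\le\neg b.
  \end{align*}
  If $\neg A(r)\le\neg b$, then~\eqref{eqn:contra} yields
  $c_k\le A(r)\rightarrow u_k\le b\rightarrow u_k$, contrary to~\eqref{eqn:viol}.
  Hence $\mu\le A(q)\rightarrow\mu\le\neg b$.

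  Consequently $c_k\rightarrow\mu=\neg(c_k\otimes b)$, which lies in
  $[w_{k+1},w_k]$ by~\eqref{eqn:viol}. Thus $\mu$ is the infimum of
  $N_\mu\setminus\{\mu\}$, and Lemma~\ref{le:onerow} shows that $\mu$ is not rigid.
\end{proof}

The remaining conditions come from one-cell tables. For a single attribute $p$,
we abbreviate $\{\dg{a}{p}\}\Rightarrow\{\dg{b}{p}\}$ by $a\Rightarrow b$. This
formula is true in $x\in[0,1]$ iff $a\rightarrow x\le b\rightarrow x$.

\begin{lemma}\label{le:onecell}
  If {\rm(K)} holds and all one-cell tables have finite bases, then {\rm(F3)} and
  {\rm(F1)} hold.
\end{lemma}
\begin{proof}
  By Lemma~\ref{le:K}\,(a), condition (F2) holds and $N_m$ is finite for each
  rigid $m$. We prove by induction on $|N_m|$ that each rigid $m$ is a geometric
  limit. Let $\Sigma$ be a finite base of the table with entry $m$. Choose $h<1$
  such that $m$ is $h$-rigid and $h\le a$ for every antecedent $a$ in $\Sigma$ for
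  which $m$ is $a$-rigid. There are two cases.

  Suppose first that some interval $(m,b]$ with $b>m$ contains no $h$-rigid
  degree. As $m$ is $h$-rigid, $b\otimes h^n>m$ for all $n$. Let $x>m$. By (F2),
  $h^n\rightarrow x$ is $h$-rigid for some $n$. This degree exceeds $m$, so it
  exceeds $b$, and hence $b\otimes h^n\le x$. This proves~\eqref{eqn:geom}.

  Otherwise there are $h$-rigid degrees $x_k$ which decrease strictly to $m$.
  Since $N_m$ and $\Sigma$ are finite, we may assume that they all violate the
  same formula $a\Rightarrow b$ of $\Sigma$. Then
  $a\rightarrow x_k>b\rightarrow x_k\ge x_k$, so $a<h$. By the choice of $h$, the
  degree $m'=a\rightarrow m$ is greater than $m$. As the formula is true in $m$,
  \begin{align*}
    a\rightarrow x_k>b\rightarrow x_k\ge b\rightarrow m\ge m'.
  \end{align*}
  In particular $m'<1$. So $m'$ is rigid and $N_{m'}\subseteq N_m\setminus\{m\}$.
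  By the induction hypothesis, $m'$ is the limit of a strictly decreasing sequence
  $c\otimes f^n$. Its terms exceed $a\rightarrow m$, so
  $a\otimes c\otimes f^n>m$ for all $n$. For each $k$, some term is at most
  $a\rightarrow x_k$, so $a\otimes c\otimes f^n\le x_k$ for some $n$. Hence $m$ is
  a geometric limit, and (F3) is proved.

  By (F3) and Lemma~\ref{le:geom}, only countably many degrees are rigid. Take
  $m<1$ which is not rigid, and a finite base $\Sigma$ of the table with entry
  $m$. Discarding trivial formulas, we may assume that $a<b$ for all
  $a\Rightarrow b$ in $\Sigma$. By~\eqref{eqn:lc}, there is $f<1$ with
  $a\le f\otimes b$ for all these formulas. Put $m_1=f\rightarrow m$, so that
  $m_1>m$. For $x\in[m,m_1]$ and $a\Rightarrow b$ in $\Sigma$,
  \begin{align*}
    a\rightarrow x\le f\rightarrow(a\rightarrow m)
    \le(f\otimes b)\rightarrow m\le a\rightarrow m
    \le b\rightarrow m\le b\rightarrow x.
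  \end{align*}
  So every such $x$ is a model of $\Sigma$, i.e., $[m,m_1]\subseteq N_m$. By (K),
  no degree in $[m,m_1)$ is rigid. Now let $h<1$. For some $n$, the degree
  $h^n\rightarrow m$ is $h$-rigid, and therefore it is at least $m_1$. Hence
  $h^n\le m_1\rightarrow m<1$, and (F1) holds with $g=m_1\rightarrow m$.
\end{proof}

We pass to sufficiency. Given $g$ as in (F1), put
\begin{align}
  F=\{f\in[0,1];\ f\ge g^n \text{ for some } n\}.
\end{align}
Every $h<1$ has a power which is at most any given element of $F$. Hence a rigid
degree is $f$-rigid for all $f\in F$. In particular, no element $f$ of $F$ is
rigid, since that would give $f=f\rightarrow f=1$.

The next lemma is a local form of the fact that a left-continuous Archimedean
t-norm is continuous~\cite{Kol}. Related descriptions of the action of such
filters are in~\cite{Hor,Vet}.

\begin{lemma}\label{le:div}
  Assume {\rm(F1)}. If $x\le y$ and $f=y\rightarrow x$ belongs to $F$, then
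  $f\otimes y=x$ and $f\rightarrow x=y$.
\end{lemma}
\begin{proof}
  We may assume $x<y$, so $f<1$. We show that the failure of either equality
  would make $f$ rigid.

  If $f\otimes y<x$, choose $h<1$ with $f\otimes y<h\otimes x$. For every $c>f$ we
  have $c\otimes y>x$, hence $h\otimes c\otimes y>f\otimes y$, and hence
  $h\otimes c>f$. So $f$ is $h$-rigid.

  If $y'=f\rightarrow x$ exceeds $y$, choose $h<1$ with $y<h\otimes y'$. Since
  $y'\rightarrow x=f$, we get
  $h\rightarrow f=(h\otimes y')\rightarrow x\le y\rightarrow x=f$. Again $f$ is
  $h$-rigid.
\end{proof}

\begin{lemma}\label{le:intervals}
  Assume {\rm(F1)--(F3)}. Let $E\subseteq[0,1]$ be finite and non-empty, and put
  $V=\bigcup_{m\in E}N_m$. Then
  \begin{align}
    V=[\sigma_1,\tau_1]\cup\cdots\cup[\sigma_l,\tau_l],
    \qquad \sigma_i\le\tau_i<\sigma_{i+1},\quad\tau_l=1,
    \label{eqn:V}
  \end{align}
  where $\tau_1,\dots,\tau_{l-1}$ are exactly the rigid elements of $V$, and
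  $\tau_i\rightarrow\sigma_i\in F$ for all $i$.
\end{lemma}
\begin{proof}
  The set $V$ is closed under infima and shifts. By Lemma~\ref{le:K}, condition
  (K) holds and $V$ has finitely many $g$-rigid elements
  $\tau_1<\cdots<\tau_l=1$. Apart from $1$, these are its rigid elements. Put
  $\sigma_1=\min V$ and $\sigma_{i+1}=\bigwedge\{x\in V;\ x>\tau_i\}$. These
  degrees lie in $V$, and $\sigma_{i+1}>\tau_i$ by (K). Clearly $V$ is contained
  in the union in~\eqref{eqn:V}.

  By (F2), $g^n\rightarrow\sigma_i$ is $g$-rigid for some $n$. It lies in $V$ and
  between $\sigma_i$ and $g^n\rightarrow\tau_i=\tau_i$, so it equals $\tau_i$.
  Therefore $\tau_i\rightarrow\sigma_i\ge g^n$. For $y\in[\sigma_i,\tau_i]$,
  Lemma~\ref{le:div} now gives
  $y=(y\rightarrow\sigma_i)\rightarrow\sigma_i\in V$.
\end{proof}

We call the degrees $\sigma_i$ and $\tau_i$ the left and right \emph{endpoints} of
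$V$. The lemma applies in particular to each $N_m$. The left endpoints of $N_m$
are its least element and the elements with an immediate predecessor in $N_m$, and
dually for right endpoints. Hence $\neg$ interchanges the left and right endpoints
of $N_m$. If $a\notin N_m$, then $\neg\neg a$ is a left endpoint of $N_m$ and
$\neg a$ is a right endpoint.

For $E$ and $V$ as above, let $P$ be the finite set of all endpoints of the sets
$N_m$ with $m\in E$. It contains the endpoints of $V$.

\begin{lemma}\label{le:slide}
  Assume {\rm(F1)--(F3)} and let $m\in E$.
  \begin{enumerate}
  \item[\rm(a)] Let $u,\gamma\in[0,1]$, $c=u\rightarrow m$, and
    $c'=(\gamma\rightarrow u)\rightarrow m$. Then $c'\le\gamma\otimes c$, or
    $c'\le\varepsilon\le c$ for some $\varepsilon\in P$.
  \item[\rm(b)] If $a\in V$ and $a\rightarrow m\le s$, then there is
    $a'\in P\cup\{s\rightarrow m\}$ such that $a'\le a$ and
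    $a'\rightarrow m\le s$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) We always have $c'\le c$. If $u\notin N_m$, take $\varepsilon=c$. If
  $u\in N_m$, then $u=\neg c$ and so $c'=\neg\neg(\gamma\otimes c)$. This equals
  $\gamma\otimes c$ if $\gamma\otimes c\in N_m$. Otherwise it is an endpoint, and
  we take $\varepsilon=c'$.

  (b) Suppose $a\in N_m$. By Lemma~\ref{le:intervals}, there is a greatest
  $s'\in N_m$ with $s'\le s$, and $s'$ is either $s$ or an endpoint of $N_m$.
  Since $\neg a\le s'$, the degree $a'=\neg s'$ has the required properties.

  Suppose $a\notin N_m$, and let $a\in[\sigma_i,\tau_i]$. The interval
  $[\sigma_i,a]$ contains no element of $N_m$. Otherwise the greatest such element
  would be a right endpoint of $N_m$ smaller than $a$, hence a rigid degree in
  $[\sigma_i,\tau_i)$, and there is none. Thus $\neg\neg\sigma_i=\neg\neg a$, so
  $\neg\sigma_i=\neg a$, and we take $a'=\sigma_i$.
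\end{proof}

We can now construct the base. Assume (F1)--(F3). Let $E$ be the set of entries of
a table $T$, and let $V$ and $P$ be as above. All intents of $T$ take their values
in $V$. Define the finite sets
\begin{align}
  W&=\{\varepsilon\rightarrow m;\ \varepsilon\in P,\ m\in E\},\\
  U&=\{0\}\cup P\cup
  \{(b\rightarrow m')\rightarrow m;\ b\in W,\ m,m'\in E\}.
\end{align}
Since $\neg$ permutes the endpoints of each $N_m$, we have $P\subseteq W$. For
$i<l$, use (F3) and Lemma~\ref{le:geom} to write $\tau_i$ as the limit of a
strictly decreasing sequence $b_i\otimes h_i^n$, where $b_i$ and $h_i$ are
rational and $b_i\le\sigma_{i+1}$. The theory $\Sigma_T$ consists of the formulas
\begin{align}
  \emptyset\Rightarrow\{\dg{\sigma_1}{y}\}
  \quad\text{and}\quad
  \{\dg{b_i\otimes h_i}{y}\}\Rightarrow\{\dg{\sigma_{i+1}}{y}\}
  \label{eqn:unary}
\end{align}
for all $y\in Y$ and $i<l$, together with the formulas
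\begin{align}
  A\Rightarrow\cl(A)
  \label{eqn:grid}
\end{align}
for all $A\colon Y\to U$ with at most $|T|$ non-zero values.

The theory $\Sigma_T$ is finite and its formulas are true in $T$.
For~\eqref{eqn:unary}, this holds because a value of an intent is at least
$\sigma_1$, and is at least $\sigma_{i+1}$ as soon as it exceeds $\tau_i$. The
formulas~\eqref{eqn:unary} will round all degrees up to $V$. After that, one
formula~\eqref{eqn:grid} per attribute produces the closure, as the next lemma
shows.

\begin{lemma}\label{le:onestep}
  Let $e\colon Y\to V$ and $y\in Y$, and put $\beta=\cl(e)(y)$. Let $b$ be the
  least element of $W$ with $b\ge\beta$, and put $\gamma=b\rightarrow\beta$. Then
  there is a formula~\eqref{eqn:grid} such that $\gamma\otimes A\subseteq e$ and
  $\beta\le\gamma\otimes\cl(A)(y)$.
\end{lemma}
\begin{proof}
  The degree $\beta$ lies in some $[\sigma_i,\tau_i]$. As $\tau_i\in W$, so does
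  $b$. Hence $\gamma\in F$, and Lemma~\ref{le:div} gives $\gamma\otimes b=\beta$.

  Fix a row $t$. Choose an attribute $p_t$ such that $c=S(e,t)$ equals
  $e(p_t)\rightarrow t(p_t)$. Put $m=t(p_t)$, $m'=t(y)$, and
  $a=\gamma\rightarrow e(p_t)$. Then $a\in V$ and $\beta\le c\rightarrow m'$. We
  claim that
  \begin{align}
    a\rightarrow m\le b\rightarrow m'.
    \label{eqn:key}
  \end{align}
  Apply Lemma~\ref{le:slide}\,(a) with $u=e(p_t)$. If
  $a\rightarrow m\le\gamma\otimes c$, then~\eqref{eqn:key} follows from
  $\gamma\otimes c\otimes b=c\otimes\beta\le m'$. Otherwise
  $a\rightarrow m\le\varepsilon\le c$ for some $\varepsilon\in P$. Then
  $\varepsilon\rightarrow m'$ belongs to $W$ and is at least
  $c\rightarrow m'\ge\beta$. By the choice of $b$ we have
  $b\le\varepsilon\rightarrow m'$, i.e., $\varepsilon\le b\rightarrow m'$, which
  again gives~\eqref{eqn:key}.

  By~\eqref{eqn:key} and Lemma~\ref{le:slide}\,(b), there is $a_t\in U$ with
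  \begin{align*}
    a_t\le\gamma\rightarrow e(p_t)
    \quad\text{and}\quad
    a_t\rightarrow t(p_t)\le b\rightarrow t(y).
  \end{align*}
  Put $A=\bigcup_{t\in T}\{\dg{a_t}{p_t}\}$. This is the antecedent of a
  formula~\eqref{eqn:grid}. The first inequality gives
  $\gamma\otimes A\subseteq e$. The second gives $S(A,t)\le b\rightarrow t(y)$ for
  every row $t$, so $b\le\cl(A)(y)$. Multiplying by $\gamma$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
  Clearly (i) implies (ii). By Lemmas~\ref{le:tworows}, \ref{le:K}\,(a),
  and~\ref{le:onecell}, (ii) implies (iii).

  Assume (iii). We show that $\Sigma_T$ is as required in (iv). By soundness, it
  proves only formulas true in $T$. For $x\in[0,1]$, let $x^+$ be the least
  element of $V$ with $x\le x^+$. We first check that
  \begin{align}
    \Sigma_T\vdash\{\dg{x}{y}\}\Rightarrow\{\dg{x^+}{y}\}.
    \label{eqn:round}
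  \end{align}
  This is clear if $x\in V$ or $x<\sigma_1$. Let $\tau_i<x<\sigma_{i+1}$. Applying
  (Mul) with $h_i^j$ to the second formula in~\eqref{eqn:unary} and using
  $b_i\le\sigma_{i+1}$, we derive
  \begin{align*}
    \{\dg{b_i\otimes h_i^{j+1}}{y}\}\Rightarrow\{\dg{b_i\otimes h_i^{j}}{y}\}
  \end{align*}
  for every $j\ge1$. There is $n\ge1$ with $b_i\otimes h_i^n\le x$. Chaining these
  formulas for $j=n-1,\dots,1$ and then using~\eqref{eqn:unary} once more, we
  obtain~\eqref{eqn:round}.

  Now let $C\Rightarrow D$ be true in $T$, and put $e(y)=C(y)^+$ for $y\in Y$.
  By~\eqref{eqn:round}, $\Sigma_T\vdash C\Rightarrow e$. For each $y$,
  Lemma~\ref{le:onestep} and (Mul) give
  $\Sigma_T\vdash e\Rightarrow\{\dg{\cl(e)(y)}{y}\}$. Hence
  $\Sigma_T\vdash C\Rightarrow\cl(e)$. As $D\subseteq\cl(C)\subseteq\cl(e)$, we
  get $\Sigma_T\vdash C\Rightarrow D$. This proves (iv).

  Finally, let $\Sigma$ be as in (iv). The rows of $T$ are models of $\Sigma$, and
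  so are all intents. Conversely, a model $e$ of $\Sigma$ satisfies the provable
  formula $e\Rightarrow\cl(e)$, so $e=\cl(e)$. Thus $\Sigma$ is a base of $T$, and
  (iv) implies (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rational}]
  We take $\Sigma=\Sigma_T$.

  (a) Let $m\in E$. A right endpoint of $N_m$ other than $1$ has the form
  $\neg\sigma$ for a left endpoint $\sigma>m$. It also equals $\neg c$ for every
  $c$ in the gap of $N_m$ just below $\sigma$. Choosing $c$ rational, we see that
  the right endpoints are rational. So are the left endpoints, which are their
  images under $\neg$. Hence $P$, $W$, $U$, and $\Sigma_T$ are rational. If $C$
  and $D$ are rational, then so are the evaluation $e$ and all the multipliers
  $h_i^j$ and $\gamma$ in the proof of $C\Rightarrow D$ above. That proof is
  therefore a proof in RFAL. Consequently, $|A\Rightarrow B|_\Sigma$ is the
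  supremum of the rational $c$ with $c\otimes B\subseteq\cl(A)$, which is
  $S(B,\cl(A))=||A\Rightarrow B||_T$.

  (b) In $\Luk$ and $\Gog$ we have $N_m=[m,1]$, except that $N_0=\{0,1\}$ in
  $\Gog$. Hence $l\le2$ and $P=E\cup\{1\}$, and there are at most $2n$
  formulas~\eqref{eqn:unary}. With $s=kn$ we get $|W|\le s(s+1)$ and
  $|U|\le s+2+s^3(s+1)\le(s+1)^4$. The number of formulas~\eqref{eqn:grid} is at
  most $|U|^n$ and at most $(n|U|)^k$. It is therefore at most
  $(s+1)^{5\min\{k,n\}}$.
\end{proof}

The last lemma of this section is needed for Corollary~\ref{co:classes} and again
in Section~\ref{sec:armstrong}.

\begin{lemma}\label{le:luk}
  If $\LL$ has no rigid degree, then $\LL$ is isomorphic to $\Luk$.
\end{lemma}
\begin{proof}
  Let $f<1$. By Lemma~\ref{le:geom}, the powers of $f$ cannot decrease strictly,
  so $f^{n+1}=f^n$ for some $n$. Then $f^n\rightarrow0$ is $f$-rigid. It must
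  equal $1$, and thus $f^n=0$. So (F1) holds with $g=0$, and $F=[0,1]$. By
  Lemma~\ref{le:div}, each monotone map $c\mapsto c\otimes y$ is onto $[0,y]$ and
  hence continuous. A monotone function which is continuous in each argument is
  continuous. So $\otimes$ is a continuous t-norm in which every $f<1$ is
  nilpotent, and $\LL$ is isomorphic to $\Luk$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:classes}]
  (a) Let $d\in(0,1)$ be idempotent. The $d$-rigid degrees are exactly the degrees
  $d\rightarrow x$. They form a complete chain which contains $1$ and
  $d\rightarrow0<1$. If $z<z'$ are $d$-rigid, then $z<d\otimes z'$, and any $x$
  strictly between these two degrees satisfies $z<d\rightarrow x<z'$. So the chain
  is also dense, and therefore uncountable. By Lemma~\ref{le:geom}, (F3) fails.

  (b) This follows from (a), since $\Luk$ and $\Gog$ satisfy (F1)--(F3).

  (c) If the negation is involutive, then $N_0=[0,1]$. The finite base property
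  implies (K), so no degree is rigid and Lemma~\ref{le:luk} applies. The converse
  is contained in (b).

  (d) By Lemma~\ref{le:K}, condition~\eqref{eqn:cont} implies (K) and (F2). Now
  use Lemma~\ref{le:onecell} and Theorem~\ref{th:main}.
\end{proof}

\section{Armstrong Tables}\label{sec:armstrong}
In this section we prove Theorem~\ref{th:armstrong}. Since (i) trivially implies
(ii), the theorem follows from the next two lemmas.

\begin{lemma}
  If every theory with at most two formulas, over at most two attributes, has an
  Armstrong table, then $\LL$ is isomorphic to $\Luk$.
\end{lemma}
\begin{proof}
  We first exclude an idempotent $d\in(0,1)$. Given one, let $T$ be an Armstrong
  table of the theory consisting of
  \begin{align*}
    \{\dg{d}{p}\}\Rightarrow\{\dg{1}{p}\}\cup\{\dg{1}{q}\}
    \quad\text{and}\quad
    \emptyset\Rightarrow\{\dg{d}{q}\}.
  \end{align*}
  The models are the pairs $\langle u,v\rangle$ in which $u$ is $d$-rigid and
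  $v\ge u\vee d$. Every $d$-rigid $u<1$ satisfies $u<d$, so $\langle u,d\rangle$
  is a model and hence an intent of $T$. There are thus a row
  $\langle u',v'\rangle$ and a degree $c$ with $c\rightarrow v'=d$ and
  $u\le c\rightarrow u'$. The row is a model, so $c>v'\ge d$ and $u'$ is a
  $d$-rigid degree smaller than $1$. Consequently $u\le c\rightarrow u'=u'<d$.

  As $T$ is finite, all $d$-rigid degrees smaller than $1$ are bounded by some
  $u^*<d$. But for $x\in(u^*,d)$, the degree $d\rightarrow x$ is $d$-rigid and
  lies in $[x,1)$. This contradiction shows that there is no idempotent in
  $(0,1)$.

  Now let $m<1$. The models of $\emptyset\Rightarrow\{\dg{m}{p}\}$ form the
  interval $[m,1]$. An Armstrong table of this formula expresses $[m,1]$ as a
  finite union of sets $N_{m_i}$ with $m_i\ge m$. Since
  $N_{m_i}\subseteq[m_i,1]$, all degrees sufficiently close to $m$ from above lie
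  in $N_m$. The first part of Lemma~\ref{le:onerow} therefore applies, and the
  idempotent it provides must be $1$. So $m$ is not rigid, and
  Lemma~\ref{le:luk} finishes the proof.
\end{proof}

The converse adapts the elimination step of~\cite{BuHe}, see also~\cite{GaKa}, to
the truncated operations of $\Luk$.

\begin{lemma}
  Over $\Luk$, every finite theory has an Armstrong table.
\end{lemma}
\begin{proof}
  We use induction on the number of formulas. For the empty theory, take for each
  attribute a row with $0$ in that attribute and $1$ elsewhere. Every evaluation
  is an intent of this table.

  Given a table $T$ and a formula $A\Rightarrow B$, we construct a table $T'$
  whose intents are the intents of $T$ in which the formula is true. Put
  $\alpha_t=S(A,t)$, $\beta_t=S(B,t)$, and
  $T^+=\{t\in T;\ \alpha_t\le\beta_t\}$. Let $T'$ consist of the rows in $T^+$,
  the rows $\beta_t\rightarrow t$ for $t\in T\setminus T^+$, and the rows
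  \begin{align*}
    r_{s,t}=\bigl((\alpha_s\rightarrow\beta_t)\rightarrow t\bigr)\cap
    \bigl((\beta_t\rightarrow\alpha_s)\rightarrow s\bigr)
    \qquad(s\in T^+,\ t\in T\setminus T^+).
  \end{align*}
  All of them are intents of $T$. We have $S(B,\beta_t\rightarrow t)=1$. The
  identity $(a\rightarrow b)\rightarrow b=a\vee b$ of $\Luk$ and the inequality
  $\alpha_s\le\beta_s$ give
  $S(A,r_{s,t})\le\alpha_s\vee\beta_t\le S(B,r_{s,t})$. So every intent of $T'$ is
  an intent of $T$ in which $A\Rightarrow B$ is true.

  Conversely, let $A\Rightarrow B$ be true in
  $e=\bigcap_{t\in T}(c_t\rightarrow t)$. It suffices to find, for each $t\in T$,
  a shift of a row of $T'$ which lies between $e$ and $c_t\rightarrow t$. This is
  trivial for $t\in T^+$, so let $t\notin T^+$. If $c_t\le\beta_t$, then $c_t$ is
  a multiple of $\beta_t$, and $c_t\rightarrow t$ is a shift of
  $\beta_t\rightarrow t$.

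  Otherwise put $\nu=c_t\rightarrow\beta_t<1$, and choose $s\in T$ with
  $S(A,e)=c_s\rightarrow\alpha_s$. From $S(A,e)\le S(B,e)$ we get
  \begin{align*}
    c_s\rightarrow\alpha_s\le\nu<1
    \quad\text{and}\quad
    c_s\rightarrow\alpha_s\le c_s\rightarrow\beta_s.
  \end{align*}
  Hence $s\in T^+$ and $1-c_s+\alpha_s\le\nu$. Put
  $\lambda=\alpha_s\vee\beta_t$ and $c=1-\nu+\lambda$; note that
  $\lambda\le\nu$. Since $\alpha_s\rightarrow\beta_t=1-\lambda+\beta_t$ and
  $\beta_t\rightarrow\alpha_s=1-\lambda+\alpha_s$, we obtain
  \begin{align*}
    c\otimes(\alpha_s\rightarrow\beta_t)=1-\nu+\beta_t=c_t,\qquad
    c\otimes(\beta_t\rightarrow\alpha_s)=1-\nu+\alpha_s\le c_s.
  \end{align*}
  Therefore $e\subseteq c\rightarrow r_{s,t}\subseteq c_t\rightarrow t$, as
  required.
\end{proof}

\subsubsection*{Conclusion}
For fuzzy attribute implications without hedges, we have determined the
left-continuous t-norms which allow each of the two translations between finite
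tables and finite theories. All tables with real entries have finite bases exactly
when (F1)--(F3) hold, and then finitary proofs from a suitable base yield all
dependencies in the table. All finite theories have Armstrong tables exactly when
the t-norm is isomorphic to the \L ukasiewicz t-norm. The bases constructed here
are not claimed to be of minimum size. We have not characterized the t-norms for
which only the rational tables are required to have finite bases, and we have not
treated implications parameterized by hedges.

\end{document}
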